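# On the Optimal Weight Vectors of a Layer of Hard-Limiting Perceptrons with Gaussian Data

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The following problem is treated: $k$ hard-limiting perceptrons without thresholds receive the same $N$ signals, and a weighted sum of their outputs is to track, in mean square, an odd function of a training signal. All signals are zero mean and jointly Gaussian, and the ratio $\gamma$ of the training power to the Wiener output power satisfies $1<\gamma<\infty$.**

**We show that collinear weight vectors are never optimal for $k,N\ge2$, and that an excess error $\epsilon$ requires them to span at least order $1/\epsilon$ dimensions. The worst excess error over nonlinearities of unit power has the exact order $1/N+k^{-\kappa}(\log k)^{-(1-\kappa)/2}$, where $\kappa=\frac2\pi\arcsin\frac{\gamma-1}{\gamma+1}$. For nonlinearities bounded by one and $N\ge k$, the worst exponent is $\frac2\pi\arctan\sqrt{2(\gamma-1)}$. For each individual nonlinearity the error is determined within a factor of order $\log\log k$, and for an odd polynomial of degree $n$ its exact order is $1/N+(\log k)^{2n-1}/k$.**

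## I. Introduction

The configuration studied here is a layer of $k$ perceptrons. Each forms a linear combination of $N$ inputs and passes it through a hard limiter. The $k$ outputs are combined linearly to track a nonlinear function of a training signal.

For one perceptron with Gaussian data, Feuer and Cristi [1] showed that the optimal weight vector is collinear with the Wiener solution, apart from a degenerate case in which their stationarity equation holds trivially. They closed by pointing to layered structures. The Wiener output carries all the information that the inputs have about the training signal, so one may expect every unit of a layer to point the same way. With adjustable thresholds this is correct: freeze the remaining input coordinates at a favorable value and absorb them in the thresholds. The perceptron of [1], however, has no threshold. We ask how far a layer of such units must depart from the Wiener direction, and how well it can then track.

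It turns out that the layer has to use the irrelevant input coordinates as dither, and that it needs many of them. In the worst case its error decays as a power of $k$ whose *exponent depends on the signal-to-noise ratio*. Even imitating the Wiener filter itself, to mean square error $\epsilon$, takes order $\epsilon^{-1}\log(1/\epsilon)$ units.

The closest earlier result we know is that of Briët, de Oliveira Filho, and Vallentin [2]. Refining an inequality used by Nesterov [3], they found the best constant $\tau=1+\Theta(1/N)$ such that $\arcsin[K]\succeq\tau K$ for all correlation matrices $K$ of rank at most $N$. This is our linear case with $k$ unlimited. For $k\times k$ matrices it gives $\tau\ge1+c/k$, and we show that the true order is $1+\Theta(\log k/k)$. The approximation rates of Barron [4] and of Siegel and Xu [5] concern units with thresholds. That noise helps an array of identical limiters is known as suprathreshold stochastic resonance [6].

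Our construction uses Maurey's sampling argument (see [4]). Our lower bound develops the device of bounding a trace by a rank, used by Vybíral [7] for Schur products and by Zhu and Ren [8] for sums of ridge functions. The exponent $\kappa$ comes from a problem of analytic continuation, where such power laws are classical [9].

## II. The Main Result

Let $X\in\mathbb R^N$ and $d$ be zero mean and jointly Gaussian, with $R=E\{XX^T\}>0$, $P=E\{dX\}\ne0$, and $E\{d^2\}=1$. As in [1], denote $\gamma=1/(P^TR^{-1}P)$. We assume $\gamma>1$ and put $\rho=\gamma^{-1/2}$. The output of the layer is

$$y=\sum_{i=1}^k a_i\operatorname{sgn}(W_i^TX),\tag{1}$$

with unrestricted $a_i$ and $W_i$, and the criterion is $J=E\{[g(d)-y]^2\}$. The even part of $g$ only adds a constant to $J$. We therefore take $g$ in the class $\mathcal G$ of odd functions with $0<E\{g(d)^2\}\le1$.

After a linear change of coordinates, $X=(x,Z)$ is standard Gaussian and $x=e^TX$ is the normalized Wiener output. The $W_i$ may be taken to be unit vectors, and we write $t_i=e^TW_i$. Let $H_n$ be the orthonormal Hermite polynomials and $g=\sum g_nH_n$. Hermite expansions run over odd $n$. Then

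$$h(x)=E\{g(d)\mid X\}=\sum\rho^ng_nH_n(x).$$

With $\|\cdot\|_2$ denoting the root mean square, $J$ exceeds the error of the best estimator based on $X$ by $\|h-y\|_2^2$. We study the excess error

$$\Delta=\Delta(k,N)=\inf_{a_i,W_i}\|h-y\|_2^2.$$

The symbols $\lesssim$ and $\asymp$ denote bounds up to positive constants depending only on $\gamma$, and on any quantity shown as a subscript.

Write $\operatorname{sgn}=\sum c_nH_n$. The arcsine law $\sum c_n^2t^n=\frac2\pi\arcsin t$ gives $c_n^2\asymp n^{-3/2}$. Given $x$, the mean output of a unit with $t_i=t$ is

$$F_t(x)=\operatorname{erf}\frac{xt}{\sqrt{2(1-t^2)}}=\sum c_nt^nH_n(x),\tag{2}$$

with $F_{\pm1}=\pm\operatorname{sgn}$. The second equality extends analytically to complex $|t|<1$.

*Theorem 1:* Let $g\in\mathcal G$.

(a) If $k,N\ge2$, collinear weight vectors are not optimal.

(b) If the $W_i$ span $r$ dimensions, then $\|h-y\|_2^2\gtrsim_g1/r$. In particular, $\Delta\gtrsim_g1/k+1/N$.

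*Proof:* (a) The function $f(t)=\sum c_n\rho^ng_nt^n$ is odd, nonzero, and analytic for $|t|<1/\rho$. A collinear layer acts as a single unit, so it lowers the error from $\|h\|_2^2$ by at most $\max f(\sin\theta)^2$. Let $\theta_0\in(0,\pi/2]$ attain this maximum.

Let $z$ be a coordinate of $Z$. The average of the two units $\operatorname{sgn}(x\sin\theta\pm z\cos\theta)$ has power $2\theta/\pi$, so its best multiple lowers the error by $\pi f(\sin\theta)^2/(2\theta)$. If $\theta_0<\pi/2$, this exceeds the collinear gain at $\theta=\theta_0$. If $\theta_0=\pi/2$, it equals the collinear gain there and has a negative derivative, so a slightly smaller $\theta$ is better.

(b) Restrict $X$ to the span of $e$ and the $W_i$, of dimension $r'\le r+1$. Since $h$ is smooth and not constant, there is a smooth, compactly supported $\chi$ with $E\{x\chi(x)h'(x)\}\neq0$. Put

$$U=(|X|^2-r')\chi(x)-x\chi'(x).$$

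On a ray $X=sv$, $|v|=1$, we have

$$Us^{r'-1}e^{-s^2/2}=-\frac{\partial}{\partial s}\big[s^{r'}e^{-s^2/2}\chi(sv_1)\big].$$

Since $y$ is constant on rays, $E\{Uy\}=0$. Integration by parts gives $E\{Uh\}=E\{x\chi h'\}$, while $E\{U^2\}\lesssim_g r$. The Cauchy–Schwarz inequality completes the proof. □

To find the order of $\Delta$ we pass to functions of one variable. Let $\mathcal Q$ be the space of real odd series $q(t)=\sum q_nt^n$ with

$$\|q\|^2=\sum q_n^2/c_n^2<\infty.$$

They are analytic in the unit disk and continuous on its closure. Every odd square-integrable function of $x$ has the form $\psi_q=\sum(q_n/c_n)H_n$. We have $\|\psi_q\|_2=\|q\|$ and

$$E\{\psi_q\,y\}=\sum_i a_iq(t_i),\qquad \Lambda(q):=E\{\psi_qh\}=\sum\rho^ng_nq_n/c_n.\tag{3}$$

Define

$$[q]=\sup_{\substack{\theta\ne\theta'\\ |\theta|,|\theta'|\le\pi/2}}\frac{|q(\sin\theta)-q(\sin\theta')|}{|\theta-\theta'|^{1/2}},\qquad \delta_k=\sup_{q\ne0}\frac{|\Lambda(q)|}{\|q\|+\sqrt k\,[q]}\le1.$$

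The first lemma constructs a layer.

*Lemma 1:* For $k\ge2$, $\ \Delta\lesssim\delta_k^2+1/N+ke^{-c\sqrt N}$, where $c=c(\gamma)>0$.

*Proof:* Since $\Delta\le1$, we may assume $\nu=N-1\ge2$. Consider the convex hull of the functions

$$\delta_k\sqrt k\,|\theta-\theta'|^{-1/2}(F_{\sin\theta}-F_{\sin\theta'}).$$

Its support function at $\psi_q$ is $\delta_k\sqrt k[q]$. Its distance from $h$ is therefore $\sup_{\|q\|\le1}(\Lambda(q)-\delta_k\sqrt k[q])\le\delta_k$. Choose $\tilde h$ in the hull with $\|h-\tilde h\|_2\le2\delta_k$.

Draw $(\theta,\theta')$ according to the convex weights of $\tilde h$, and independently $V\sim\mathcal N(0,I_\nu/\nu)$. Form the pair of units

$$\frac{\delta_k\sqrt k}{|\theta-\theta'|^{1/2}}\big[\operatorname{sgn}(x\sin\theta+V^TZ\cos\theta)-\operatorname{sgn}(x\sin\theta'+V^TZ\cos\theta')\big].$$

The angle between the two weight vectors is at most $\max(|V|,1/|V|)\,|\theta-\theta'|$. The two signs differ with probability equal to that angle divided by $\pi$, so the pair has second moment $\lesssim k\delta_k^2$. Given $X$, its mean is $\tilde h(\xi)$, where $\xi=x/\sigma$ and $\sigma=|Z|/\sqrt\nu$. Averaging $\lfloor k/2\rfloor$ independent pairs, we obtain for some outcome a layer with $\|y-\tilde h(\xi)\|_2\lesssim\delta_k$.

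It remains to compare $\tilde h(\xi)$ with $h(x)$. With $\mathbf 1$ the indicator of $|\xi|\le\nu^{1/4}$, write

$$\tilde h(\xi)-h(x)=(\tilde h-h)(\xi)\mathbf 1+\tilde h(\xi)(1-\mathbf 1)+[h(\xi)\mathbf 1-h(x)].$$

The Student density of $\xi$ is $\lesssim(1+s^2/\nu)^{-(\nu+1)/2}$, which is $\lesssim e^{-s^2/2}$ for $|s|\le\nu^{1/4}$. So the first term has mean square $\lesssim\delta_k^2$.

For $|s|\ge1$ we have $|\partial_\theta F_{\sin\theta}(s)|\lesssim|s|$ and $|F_{\sin\theta}|\le1$, whence $\tilde h(s)^2\lesssim k|s|$. So the second term has mean square $\lesssim ke^{-c\sqrt N}$.

For the third term, Mehler's formula gives $\sum_{j\ge0}\rho^jH_j(s)^2=(1-\rho^2)^{-1/2}e^{2bs^2}$, with $b=\rho/(2+2\rho)<1/4$. By Cauchy–Schwarz, $|h(s)|+|h'(s)|\lesssim e^{bs^2}$. Fix $\eta\in(0,1)$ with $b/(1-\eta)^2<1/4$. On the event $\{|\xi|\le\nu^{1/4},\ |\sigma-1|\le\eta\}$ the term is

$$\lesssim|\sigma-1|\,|x|\,e^{bx^2/(1-\eta)^2},$$

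which has mean square $\lesssim1/N$. The complementary event has probability $\lesssim e^{-c\sqrt N}$, and the term has a uniformly bounded moment of some order $p>2$. Hölder's inequality finishes the proof. □

The second lemma limits what any layer can do. Let $\varepsilon_m(q)$ be the error of best uniform approximation of $q$ on $[-1,1]$ by polynomials of degree less than $m$, and let $D(q)=\sum_{m\ge1}\varepsilon_m(q)^2$. For the inequalities of Bernstein, Markov, and Jackson used below, see [10].

*Lemma 2:* For all $k$, $N$, and $q\in\mathcal Q$,

$$\Lambda(q)^2\lesssim(\Delta+1/k)\big(\|q\|^2+kD(q)\big).\tag{4}$$

*Proof:* Fix a layer and put $\epsilon=\|h-y\|_2^2$. With $v_i^\pm=(1,\pm W_i)/\sqrt2\in\mathbb R^{N+1}$, define

$$M_j=\frac12\sum_ia_i\big[(v_i^+v_i^{+T})^{\otimes j}-(v_i^-v_i^{-T})^{\otimes j}\big].$$

This symmetric matrix has rank at most $2k$. Denote its nuclear and Frobenius norms by $\|M_j\|_*$ and $\|M_j\|_F$.

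*Step 1.* We show that

$$\sum_{j\ge1}j^{-3/2}\|M_j\|_*^2\lesssim k\epsilon+1.\tag{5}$$

For odd $n$, let $T_n=\sum_ia_iW_i^{\otimes n}$ and $T_n^\circ=(\rho^ng_n/c_n)e^{\otimes n}$. Since $E\{H_n(W^TX)H_n(W'^TX)\}=(W^TW')^n$ for unit vectors,

$$\epsilon=\sum c_n^2\|T_n-T_n^\circ\|_F^2.$$

As a tensor of order $2j$, $M_j$ consists of $\binom{2j}n$ copies of $2^{-j}T_n$ for each odd $n$, and zeros. Let $M_j^\circ$ be built in the same way from the $T_n^\circ$. Using $\sum_i2^{-i}\binom in=2$,

$$\sum_jj^{-3/2}\|M_j-M_j^\circ\|_F^2=\sum_n\|T_n-T_n^\circ\|_F^2\sum_{j\ge n/2}j^{-3/2}4^{-j}\binom{2j}n\lesssim\epsilon.$$

A row of $M_j^\circ$ vanishes unless all its $j$ indices refer to the first two coordinates. It then depends only on how many refer to the second, so $M_j^\circ$ has rank at most $j+1$. Also $\|M_j^\circ\|_F^2\lesssim j^{3/2}[(1+\rho^2)/2]^{2j}$. Hence $\sum_j\|M_j^\circ\|_*^2\lesssim1$.

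Pairing $M_j$ with its matrix sign, which has rank at most $2k$ and norm at most one, gives

$$\|M_j\|_*\le\sqrt{2k}\,\|M_j-M_j^\circ\|_F+\|M_j^\circ\|_*.$$

This proves (5).

*Step 2.* We show that, for an odd polynomial $f$ of degree at most $m$ and $j\ge4m^2$,

$$\Big|\sum_ia_if(t_i)\Big|\le2\|f\|_\infty\|M_j\|_*,\tag{6}$$

where $\|\cdot\|_\infty$ is taken on $[-1,1]$.

Let $Y$ be the average of $j$ independent signs of mean $t$. The Bernstein operator $\mathcal Bp(t)=E\{p(Y)\}$ maps the polynomials $p$ of degree at most $m$ into themselves. Bernstein's inequality for $p(\cos\theta)$ and Markov's inequality give $|(1-s^2)p''(s)|\le2m^2\|p\|_\infty$. For $s$ between $t$ and $Y$, concavity gives $|Y-s|/(1-s^2)\le|Y-t|/(1-t^2)$. Taylor's formula and $E\{(Y-t)^2\}=(1-t^2)/j$ now yield

$$\|\mathcal Bp-p\|_\infty\le(2m^2/j)\|p\|_\infty\le\tfrac12\|p\|_\infty.$$

Hence $f=\mathcal Bp$ for some $p$ with $\|p\|_\infty\le2\|f\|_\infty$.

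Let $\tilde p$ be the multilinear polynomial equal to $p((s_1+\dots+s_j)/j)$ on $\{\pm1\}^j$. Then $|\tilde p|\le2\|f\|_\infty$ on $[-1,1]^j$, and $\tilde p(t,\dots,t)=f(t)$.

Let $A$ exchange the first two coordinates of $\mathbb R^{N+1}$ and annihilate the others, so that $v_i^{\pm T}Av_i^\pm=\pm t_i$. Its copies $A_1,\dots,A_j$ on the tensor factors are commuting symmetric contractions. Thus $B=\tilde p(A_1,\dots,A_j)$ has norm at most $2\|f\|_\infty$, and $\operatorname{tr}(BM_j)=\sum a_if(t_i)$. This proves (6).

*Step 3.* Taking differences of best approximations, which are odd, write $q=\sum_{l\ge0}f_l$ with $\deg f_l<2^{l+1}$ and $\|f_l\|_\infty\le2\varepsilon_{2^l}(q)$. On the block $I_l=[4^{l+2},4^{l+3})$ we have $\sum j^{-3/2}\asymp2^{-l}$, so (6) gives

$$\Big|\sum_ia_if_l(t_i)\Big|\lesssim2^{l/2}\varepsilon_{2^l}(q)\Big(\sum_{j\in I_l}j^{-3/2}\|M_j\|_*^2\Big)^{1/2}.$$

Sum over $l$, using Cauchy–Schwarz, (5), and $\sum2^l\varepsilon_{2^l}^2\le2D(q)$. The result is $|\sum a_iq(t_i)|^2\lesssim(k\epsilon+1)D(q)$. By (3), $|\Lambda(q)-\sum a_iq(t_i)|^2\le\epsilon\|q\|^2$, and (4) follows. □

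A change of variable makes these quantities computable. For $q\in\mathcal Q$ let

$$\phi(u)=q'(\tanh u)\operatorname{sech}^{3/2}u=\int\hat\phi(\lambda)e^{i\lambda u}d\lambda.$$

By the beta integral, the Fourier transform of $\operatorname{sech}^{3/2}$ is a constant multiple of

$$w(\lambda)=|\Gamma(\tfrac34+\tfrac{i\lambda}2)|^2\asymp(1+|\lambda|)^{1/2}e^{-\pi|\lambda|/2}.$$

Note that $w(\lambda)\lesssim w(\mu)e^{2|\lambda-\mu|}$.

*Lemma 3:* The map $q\mapsto\hat\phi$ takes $\mathcal Q$ onto the real even functions with $\int\hat\phi^2/w<\infty$, and

$$\|q\|^2\asymp\int\hat\phi^2/w,\qquad D(q)\lesssim\int\hat\phi^2.\tag{7}$$

Moreover, for $\Phi(u)=\int_0^u\phi$, $L\ge1$, and $j\ge0$,

$$|\Phi(u+v)-\Phi(u)|\lesssim(|v|^{1/2}+|v|)[q],\tag{8}$$

$$\sup_u|\phi^{(j)}(u)|\lesssim_jL^{j+1/2}[q]+e^{-L/2}\|q\|.\tag{9}$$

*Proof:* If $q'=\sum f_mt^m$, then

$$\|q\|^2\asymp\sum(m+1)^{-1/2}f_m^2.\tag{10}$$

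Up to constants, this is the squared norm of $q'$ in the Hilbert space with reproducing kernel $(1-ts)^{-3/2}$. Since $1-\tanh u\tanh v=\cosh(u-v)/(\cosh u\cosh v)$, the map $q'\mapsto\phi$ extends to an isometry onto the space with kernel $\operatorname{sech}^{3/2}(u-v)$. That space consists of the continuous $L^2$ functions with $\int|\hat\phi|^2/w<\infty$, and this integral is a constant times the squared norm [11, Th. 10.12]. This proves the first assertion.

Next write $q(\cos\theta)=\sum b_j\cos j\theta$. Then $\varepsilon_m\le\sum_{j\ge m}|b_j|$, and Hardy's inequality gives

$$D(q)\le4\sum j^2b_j^2\asymp\int_{-1}^1q'(t)^2\sqrt{1-t^2}\,dt=\int\phi^2.$$

Plancherel's theorem completes (7).

For (8) it suffices to take $|v|\le1$. For $s$ between $u$ and $u+v$,

$$|q(\tanh s)-q(\tanh u)|\lesssim[q]\,(|v|\operatorname{sech}u)^{1/2}.$$

Since $\phi(s)\,ds=\cosh^{1/2}s\;dq(\tanh s)$, integration by parts gives (8).

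For (9), split $\hat\phi$ by a smooth cutoff at scale $L$ that equals one on $[-L,L]$. By Cauchy–Schwarz and (7), the high frequencies contribute $\lesssim_je^{-L/2}\|q\|$. The low frequencies contribute

$$L^{j+2}\int[\Phi(u-v)-\Phi(u)]\,\chi^{(j+1)}(Lv)\,dv$$

for a fixed Schwartz function $\chi$. By (8), this is $\lesssim_jL^{j+1/2}[q]$. □

We can now prove the main result. Denote

$$\omega=\arctan\rho,\qquad\kappa=1-\frac{4\omega}\pi=\frac2\pi\arcsin\frac{\gamma-1}{\gamma+1}.$$

*Theorem 2:* For all $k\ge2$ and $N\ge1$,

$$\sup_{g\in\mathcal G}\Delta(k,N)\asymp\frac1N+\frac1{k^\kappa(\log k)^{(1-\kappa)/2}}.\tag{11}$$

*Proof:* By Theorem 1 and $\Delta\le1$, we may take $k$ large. Define $L\asymp\log k$ by

$$\sqrt L\,e^{\pi L/2}=k.\tag{12}$$

The last term of (11) is then $\asymp e^{2\omega L}/k$. Put

$$\|f\|_\rho^2=\iint_{|t|<\rho}|f(t)|^2(\rho-|t|)^{-1/2}dA(t),$$

where $dA$ is area. By (3) and integration in polar coordinates,

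$$\max_{g\in\mathcal G}|\Lambda(q)|=\|q(\rho\,\cdot)\|\asymp\|q'\|_\rho.\tag{13}$$

Let $\zeta=\operatorname{artanh}t$, so that

$$\tan(2\operatorname{Im}\zeta)=\frac{2\operatorname{Im}t}{1-|t|^2}.\tag{14}$$

On $|t|\le\rho$, the function $|\operatorname{Im}\zeta|$ attains its maximum $\omega$ only at $\pm i\rho$. It falls off linearly in the radius and quadratically in the angle. In Laplace's method each of the two integrations contributes $\mu^{-1/2}$ to the squared norm, so

$$\big\|e^{\mu|\operatorname{Im}\zeta|}\big\|_\rho\asymp(1+\mu)^{-1/2}e^{\omega\mu},\qquad\mu\ge0.\tag{15}$$

*Upper bound.* By (7), $\phi$ extends analytically to $|\operatorname{Im}\zeta|<\pi/4$, and $q'(t)=(1-t^2)^{-3/4}\phi(\zeta)$. Decompose $\phi=\int\phi_\mu\,d\mu$, where

$$\phi_\mu(\zeta)=\frac1{\sqrt\pi}\int\hat\phi(\lambda)e^{-(\lambda-\mu)^2+i\lambda\zeta}d\lambda=\frac1{2\pi}\int\phi(v)e^{-(\zeta-v)^2/4+i\mu(\zeta-v)}dv.$$

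For $|t|\le\rho$ we claim that

$$|\phi_\mu(\zeta)|\lesssim e^{|\mu||\operatorname{Im}\zeta|}\min\big\{w(\mu)^{1/2}\|q\|,\ (1+|\mu|)^{1/2}[q]\big\}.$$

The first bound is Cauchy–Schwarz in the first integral. In the second integral, integrate by parts. This produces a factor $\lesssim1+|\mu|$ and Fourier transforms at $\mu$ of functions $f$, each equal to $\Phi$ times a polynomial times a Gaussian. By (8), these transforms are $\lesssim[q]$, and for $|\mu|\ge1$ they are $\lesssim\int|f(v+\pi/\mu)-f(v)|\,dv\lesssim|\mu|^{-1/2}[q]$. This proves the claim.

Now apply Minkowski's inequality and (15), using the second bound for $|\mu|\le L$ and the first elsewhere. Since $0<\omega<\pi/4$,

$$\|q'\|_\rho\lesssim e^{\omega L}\big([q]+L^{-1/4}e^{-\pi L/4}\|q\|\big)=\frac{e^{\omega L}}{\sqrt k}\big(\sqrt k[q]+\|q\|\big).$$

By (13), $\delta_k^2\lesssim e^{2\omega L}/k\lesssim k^{-\kappa}$.

If $k\le N^{1/\kappa}$, the last term in Lemma 1 is $\lesssim1/N$. Otherwise, using only $\lfloor N^{1/\kappa}\rfloor$ units gives $\Delta\lesssim1/N$. In either case

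$$\Delta\lesssim\delta_k^2+1/N,\tag{16}$$

and the upper bound follows.

*Lower bound.* Take

$$q_L(t)=(1-t^2)\sin(L\operatorname{artanh}t).$$

On $[-1,1]$ it is bounded by $1$ and has Lipschitz constant at most $L+2$. Jackson's theorem gives $\varepsilon_m\lesssim\min(1,L/m)$, so $D(q_L)\lesssim L$. The corresponding $\phi$ is $\operatorname{sech}^{3/2}u\,(L\cos Lu-2\tanh u\sin Lu)$, whence

$$|\hat\phi(\lambda)|\lesssim\sum_\pm(L+|\lambda\pm L|)\,w(\lambda\pm L).$$

By Lemma 3, $q_L\in\mathcal Q$ and $\|q_L\|^2\lesssim L^2/w(L)\asymp kL$. Lemma 2 now gives, for every $g\in\mathcal G$,

$$\Delta+1/k\gtrsim\frac{\Lambda(q_L)^2}{kL}.\tag{17}$$

We have $q_L'=L\cos L\zeta-2t\sin L\zeta$ and $|\cos L\zeta|\ge\sinh(L|\operatorname{Im}\zeta|)$. So (15) gives $\|q_L'\|_\rho\gtrsim\sqrt L\,e^{\omega L}$ for large $L$. By (13) and (17), $\sup_g\Delta+1/k\gtrsim e^{2\omega L}/k$. Finally, Theorem 1 with $g=\operatorname{sgn}$ gives $\sup_g\Delta\gtrsim1/k+1/N$. □

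We turn to an individual nonlinearity. Denote

$$p_\lambda(t)=\int_0^t\frac{\cos(\lambda\operatorname{artanh}s)}{(1-s^2)^{3/4}}ds,\qquad G(\lambda)=\Lambda(p_\lambda),\qquad S(k)=\int\frac{G(\lambda)^2}{k+1/w(\lambda)}d\lambda.$$

Here $\Lambda(p_\lambda)$ is defined by the series in (3). By (13) and (15), $|G(\lambda)|\lesssim e^{\omega|\lambda|}$, and $\Lambda(q)=\int\hat\phi\,G$ for $q\in\mathcal Q$.

*Theorem 3:* Let $g\in\mathcal G$, $k\ge16$, $\ell=\log\log k$, and $k'=k/(\ell\log k)$. Then

$$\delta_k^2/\ell+1/N\ \lesssim_g\ \Delta\ \lesssim\ \delta_k^2+1/N,\tag{18}$$

$$S(k)+1/N\ \lesssim_g\ \Delta\ \lesssim\ S(k')+1/k+1/N.\tag{19}$$

*Proof:* Choose $\hat\phi=G/(k+1/w)$. Then $\Lambda(q)=S(k)$, and $\|q\|^2+kD(q)\lesssim S(k)$ by (7). Lemma 2 gives $S(k)\lesssim\Delta+1/k$. In view of Theorem 1 and (16), it remains to prove

$$\delta_k^2\lesssim S(k')+1/k,\qquad\delta_k^2\lesssim\ell\,(\Delta+1/k).\tag{20}$$

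Take any $q$ with $\|q\|+\sqrt k[q]=\sqrt k$. By (9) with $L=\log k$, we have $|\phi|\lesssim\sqrt{\log k}$. Let $m=\lceil\log k/\log\gamma\rceil$, and define an odd $\tilde q$ by $\tilde q'=(1-t^{2m})q'$. By (10), $\|q-\tilde q\|\lesssim\sqrt k$. Since $q-\tilde q$ contains only powers above $2m$,

$$|\Lambda(q-\tilde q)|\le\rho^{2m}\|q-\tilde q\|\lesssim k^{-1/2}.$$

The function $\tilde\phi$ belonging to $\tilde q$ satisfies

$$|\tilde\phi(u)|\lesssim\sqrt{\log k}\,\min(1,m\operatorname{sech}^2u).$$

Hence $\int\tilde\phi^2\lesssim\ell\log k$. Cauchy–Schwarz and (7) give $\Lambda(\tilde q)^2\lesssim kS(k')$, which yields the first part of (20).

The factor $1-t^{2m}$ has maximum $1$ and total variation $2$ on $[-1,1]$, so integration by parts gives $[\tilde q]\le3$. Also, the derivative of $\tilde q(\sin\theta)$ equals $\tilde\phi(u)\cosh^{1/2}u$ at $\sin\theta=\tanh u$, and its modulus is $\lesssim\log k$. By Jackson's theorem for periodic functions,

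$$\varepsilon_j(\tilde q)\lesssim\min(j^{-1/2},\,j^{-1}\log k).$$

So $D(\tilde q)\lesssim\ell$, and Lemma 2 yields the second part of (20). □

Limiters, quantizers, and class labels are bounded, and for them the exponent improves.

*Corollary 1:* Let $\kappa_1=\frac2\pi\arctan\sqrt{2(\gamma-1)}$. As $k\to\infty$ with $N\ge k$,

$$\sup_{g\in\mathcal G,\ |g|\le1}\Delta(k,N)=k^{-\kappa_1+o(1)}.$$

The same holds if $g$ is restricted to take the values $\pm1$ almost everywhere.

*Proof:* Put $s=t^2/(1-t^2)$, so that $|t|<1$ corresponds to $\operatorname{Re}s>-1/2$. For imaginary $s$ and $a=|t|^2$, we have $(\operatorname{Im}t)^2=a(1-a)/2$. By (14),

$$\tan^2(2\operatorname{Im}\operatorname{artanh}\rho t)=\frac{2\rho^2a(1-a)}{(1-\rho^2a)^2}\le\frac1{2(\gamma-1)},$$

with equality at $a=1/(2-\rho^2)$. Thus the maximum of $|\operatorname{Im}\operatorname{artanh}\rho t|$ on this curve is $\omega_1=\pi(1-\kappa_1)/4$. Let $t_0$ attain it.

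The function $F_{t_0}$ is a Fresnel integral and is bounded. Substituting its Hermite coefficients for $g_n$ in (3) gives $\Lambda(q_L)=q_L(\rho t_0)$, of modulus $\gtrsim e^{\omega_1L}$. Taking the real or imaginary part, we get $\max_{|g|\le1}\Lambda(q_L)\gtrsim e^{\omega_1L}$. This functional is linear in $g$, so a $\pm1$-valued $g$ attains the maximum. Now (12) and (17) give the lower bound.

For the upper bound, let $q=p_\lambda(\rho\,\cdot)$, so that $|G(\lambda)|\le E\{|\psi_q(x)|\}$ when $|g|\le1$. Differentiating $q(t)=E\{\psi_qF_t\}$ gives

$$\int_0^\infty\psi_q(\sqrt{2v})\,e^{-v}e^{-sv}dv=\frac\pi2(1+s)^{-3/2}q'(t).$$

This holds for $s>0$ and, since $q'$ is even, extends analytically to $\operatorname{Re}s>-1/2$. Inverting the Laplace transform on the line $\operatorname{Re}s=-\eta$, $0<\eta<1/4$, we find

$$|\psi_q(x)|e^{-x^2/2}\lesssim e^{-\eta x^2/2}\sup_{\operatorname{Re}s=-\eta}|q'(t)|.$$

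As $\eta\to0$, the values of $t^2$ on this line approach those on the imaginary axis uniformly. Hence $|G(\lambda)|\lesssim_{\omega'}e^{\omega'|\lambda|}$ for every $\omega'\in(\omega_1,\pi/4)$, uniformly over $|g|\le1$. Splitting the integral for $S(k')$ at $|\lambda|=\frac2\pi\log k$ gives $S(k')\le k^{-1+4\omega'/\pi+o(1)}$, and (19) completes the proof. □

Some particular nonlinearities follow. Throughout, $k\ge2$.

*Case 1.* $g(d)=\operatorname{sgn}d$.

Here $\Lambda(q)=q(\rho)$, whose modulus is $\lesssim[q]$. So $\delta_k^2\lesssim1/k$, and (16) and Theorem 1 give

$$\Delta\asymp\frac1k+\frac1N.$$

*Case 2.* $g$ is an odd polynomial of degree $n$, for instance a multiple of $d^n$.

Now $\Lambda(q)$ is a fixed linear combination of $\phi(0),\dots,\phi^{(n-1)}(0)$. So (9) with $L=\max(1,\log k)$ gives $\delta_k^2\lesssim_g(\log k)^{2n-1}/k$. On the other hand, $G$ is a polynomial of degree exactly $n-1$, and $1/w(\lambda)\lesssim k$ for $|\lambda|\le\frac12\log k$. So $S(k)\gtrsim_g(\log k)^{2n-1}/k$. Theorem 3, with Theorem 1 for $k<16$, gives

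$$\Delta\asymp_g\frac1N+\frac{(\log k)^{2n-1}}k.\tag{21}$$

Since $\Delta$ depends only on the polynomial $h$, (21) also holds in the noiseless case $\gamma=1$.

*Case 3.* $h(x)=x$ (imitating the Wiener filter).

Let $K$ be the Gram matrix of the $W_i$, and $\arcsin[K]$ its entrywise arcsine. Then $E\{y^2\}=\frac2\pi a^T\arcsin[K]\,a$. The maximum of $(E\{xy\})^2$ over common rotations of the $W_i$ is $\frac2\pi a^TKa$. Optimizing the scale of $y$ gives $\Delta=1-1/\tau$, where $\tau$ is the largest constant such that

$$\arcsin[K]\succeq\tau K$$

for every $k\times k$ correlation matrix of rank at most $N$. A single unit achieves $\Delta\le1-2/\pi$, so (21) gives

$$\tau-1\asymp\frac1N+\frac{\log k}k$$

with absolute constants. Without a rank restriction, $\tau=1+\Theta(\log k/k)$.

*Case 4.* $g(d)=\pi^{-1/2}\int_0^de^{s^2/4}ds$.

Letting $t\to i$ in (2) shows that $g_n=(-1)^{(n-1)/2}c_n$. Thus $g\in\mathcal G$ and

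$$\Lambda(q_L)=q_L(i\rho)/i=(1+\rho^2)\sinh\omega L.$$

By (17) and Theorem 2, $\Delta=k^{-\kappa+o(1)}$ for $N\ge k$. This one nonlinearity attains the worst exponent at every $\gamma>1$.

## III. Conclusion

Collinearity with the Wiener solution does not carry over to a layer of hard limiters without thresholds. With enough units, order $1/\epsilon$ input dimensions are necessary and sufficient for an excess error $\epsilon$. The dependence on the number of units has been found up to constants in the worst case, for the sign function, and for all odd polynomials.

For a general individual nonlinearity, a factor $\log\log k$ remains between the bounds in (18), and for the bounded class only the exponent has been determined. The dimension bound of Theorem 1(b) holds whatever processing follows the limiters. The other lower bounds use the linear output in (1).
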